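# Instrumental Variables after an Intermediate Event – Identification and Optimal Rates under the Multi-State Additive Hazards Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the additive hazards model, an instrumental variable removes unmeasured confounding from the effect of an exposure on a first event. For a later event, such as death after disease progression, the usual argument fails, because the exposure helps to select the patients at risk. We show that this index event bias can be removed exactly. We consider progressive multi-state models with hazards bounded above and away from zero. Each hazard is the sum of a term linear in the exposure and an unspecified function of time, event history and confounders. Suppose that the exposure is its predicted value plus a residual which, jointly with the unmeasured confounders, is independent of the instrument given covariates. Let $d$ be the least number of exposure-affected transitions needed to reach a state. The effects on transitions out of that state are identified if the predicted exposure takes at least $d+2$ values, and in general not otherwise. The identifying equations use an orthogonal polynomial of degree $d+1$ as the instrument. For constant effects, a parametric first stage and a known set of affected transitions, they give a root-$n$ asymptotically normal estimator. When the effects are constant, a single route leads to the state and the first stage is known, we obtain the minimax rate as an explicit function of the earlier effects. Its worst case on a route of $d$ transitions is $n^{-1/(2d+2)}$.

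***Keywords:*** Additive hazards model; Collider bias; Illness–death model; Index event bias; Mediation; Unobserved confounding.

## 1 Introduction

Randomization makes exposure groups comparable at the start of follow-up, and an instrumental variable (IV) plays the same role in an observational study. Many clinical questions, however, concern patients who have already had an event. We may want to know whether a treatment prolongs survival after metastasis, or whether a risk factor for a first infarction also causes a second. If the exposure affects the earlier event, then the exposed and unexposed patients who experience it differ in their other risk factors. This is known as index event bias [1]. It arises even in randomized trials, and it is a major obstacle to Mendelian randomization studies of disease progression [2].

For a single event, IV methods are well developed under the additive hazards model [3]. Two-stage estimators were given by Tchetgen Tchetgen et al. [4] and Li et al. [5], and extended to competing risks by Zheng et al. [6]. Ying, Xu and Murphy [7] developed inference for two-stage residual inclusion (2SRI), with and without competing risks. These methods rest on collapsibility: an independent additive frailty can be integrated out, changing only the baseline hazard. The work closest to ours is that of Martinussen et al. [8] and Martinussen and Vansteelandt [9]. They undo the exposure effect with an exponential weight, and then require the weighted events to be uncorrelated with the instrument. Li, Deng and Zhang [10] recently treated competing risks in structural nested models. All of these papers concern the first event that a subject experiences.

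Collapsibility is lost at the second event. Consider an illness–death model with states 0 (initial), 1 (progressed) and 2 (dead). Let the exposure $x$ be randomized, and let the hazards be $\beta_{jk}x+U_{jk}$ with unobserved $U_{jk}$. Among patients who progress at time $s$, the hazard of death immediately afterwards is

$$
\beta_{12}x+\mathbb E_s(U_{12})+\frac{\operatorname{Cov}_s(U_{01},U_{12})}{\beta_{01}x+\mathbb E_s(U_{01})},
$$

where the moments are taken over those still in state 0 at time $s$. The last term varies with $x$, and no first-stage residual removes it.

Existing remedies bring in other information. Genetic methods use many variants, with restrictions on how their effects on incidence and prognosis are related [11, 12]. Mediation methods use a second instrument for the intermediate variable [13], or interactions with baseline covariates [14]. Nevo and Gorfine [15] give bounds and a frailty-based sensitivity analysis. The multi-state pathway analysis of Deng et al. [16] assumes ignorable treatment.

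We show that under additive hazards the original instrument is enough, provided that it takes sufficiently many values and the first stage satisfies a moment condition. After the exponential weighting of [8], the likelihood of a history with $d$ affected transitions is a polynomial of degree $d$ in the exposure. An orthogonal polynomial of degree $d+1$ annihilates it, whatever the confounders are. Eliminating latent variables by such a projection is in the spirit of functional differencing [17]. To our knowledge, this use of it, the threshold $d+2$ and the rates below are new.

Section 2 gives the model and the identification threshold. Section 3 gives a two-stage estimator and the minimax rate. Section 4 treats direct and indirect effects in the illness–death model, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Additive hazards model for multi-state data

A subject starts in state 0 and moves along the edges of a finite directed acyclic graph during the period $[0,1]$. Let $J(t)$ be the state at time $t$, and $\mathcal H_t$ the history of states and transition times. As in [7], $X_e$ is the exposure, $X_I$ the instrument, $X_o$ the observed confounders and $X_u$ the unobserved confounders. We observe $n$ independent copies of $(\mathcal H_1,X_e,X_I,X_o)$.

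Throughout, $X_I$ is independent of $X_u$ given $X_o$, and the hazard of a transition $j\to k$ is

$$
\lambda_{jk}(t\mid \mathcal H_{t-},X_e,X_I,X_o,X_u)=\beta_{jk}(t)X_e+U_{jk}(t),\qquad U_{jk}(t)=u_{jk}(t,\mathcal H_{t-},X_o,X_u). \tag{1}
$$

The measurable functions $\beta_{jk}$ and $u_{jk}$ are unknown, and $X_u$ may have any dimension and any distribution. The survival model of [7] has one transition, a constant effect, and $U(t)=\lambda_0(t)+\beta_o^\top X_o+X_u$.

Loss to follow-up is represented by transitions to an extra absorbing state, which also obey (1). Censoring may therefore depend on the history and on $X_u$, and additively on the exposure.

A transition is *affected* if $\beta_{jk}$ is not identically zero. A *route* to $j$ is a path $0=j_0\to j_1\to\dots\to j_\ell=j$. The *depth* $d(j)$ is the smallest number of affected transitions on a route to $j$.

**Condition 1.** We have $0\le X_e\le1$, and for some constant $K$, $K^{-1}\le\beta_{jk}(t)x+U_{jk}(t)\le K$ for all transitions, all $t$ and all $x\in[0,1]$.

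Let $\mu=\mathbb E(X_e\mid X_I,X_o)$ be the predicted exposure. The next two conditions refer to an integer $d\ge0$.

**Condition 2.** For $i=1,\dots,d+1$, $\mathbb E(X_e^i\mid X_I,X_o,X_u)$ is a polynomial in $\mu$ of degree at most $i$. Its coefficients are unknown functions of $(X_o,X_u)$, and the coefficient of $\mu^i$ is nonnegative.

The leading example is the additive first stage

$$
X_e=\mu+\Delta,\qquad \Delta\text{ a function of }(X_o,X_u), \tag{2}
$$

with any link function for $\mu$. Condition 2 also holds if $X_e=a_0+a_1\mu$, where $a_0$ and $a_1\ge0$ are functions of $(X_o,X_u)$. This allows multiplicative errors and heterogeneous responses to the instrument. It holds as well for a binomial proportion with success probability $a_0+a_1\mu$.

For $q\ge0$, let $\omega_q$ be the residual from the population least squares regression of $\mu^{q+1}$ on $1,\mu,\dots,\mu^q$, conditional on $X_o$. Thus $\omega_0=\mu-\mathbb E(\mu\mid X_o)$, and in general $\omega_q$ is the monic orthogonal polynomial of degree $q+1$.

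**Condition 3.** $\kappa_q=\mathbb E(\omega_qX_e^{q+1})>0$ for $q=0,\dots,d$.

This relevance condition involves only observed variables. Under (2), $\kappa_q=\mathbb E(\omega_q^2)$. Condition 3 then says that, with positive probability, the support of $\mu$ given $X_o$ has at least $d+2$ points. In that case we say that $\mu$ *takes at least $d+2$ values*.

Fix a route to $j$ and times $s_1<\dots<s_\ell<t$. For a candidate effect $b$, write $B(t;b)=\int_0^t\sum_k b_{J(v)k}(v)\,dv$. Given $X_e=x$ and $(X_I,X_o,X_u)$, the density of following the route at these times and remaining in $j$ until $t$ is, by the usual counting process likelihood [18],

$$
P(x)\,e^{-xB(t;\beta)}\,e^{-\Gamma},\qquad P(x)=\prod_{i=1}^{\ell}(\beta_ix+U_i). \tag{3}
$$

Here $\beta_i=\beta_{j_{i-1}j_i}(s_i)$, $U_i=U_{j_{i-1}j_i}(s_i)$ and $\Gamma=\int_0^t\sum_kU_{J(v)k}(v)\,dv$. Once the history is fixed, $U_i$ and $\Gamma$ depend only on $(X_o,X_u)$. The degree of $P$ is the number of nonzero $\beta_i$.

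For $l=0,\dots,\ell$, let $Y^l(t)$ indicate that just before $t$ the subject has made the first $l$ transitions of the route and no others. Let $N^l_k$ count transitions $j_l\to k$ made while $Y^l=1$. Define

$$
m_{lkq}(t;b)=\omega_q\int_0^t e^{X_eB(v;b)}\big\{dN^l_k(v)-Y^l(v)\,b_{j_lk}(v)X_e\,dv\big\},\qquad \Psi_{lkq}=\mathbb E(m_{lkq}). \tag{4}
$$

At $b=\beta$ the weight cancels $e^{-xB}$ in (3), and $\omega_q$ annihilates what remains if $P$ has degree at most $q$. When the degree is exactly $q$, it does not annihilate $xP(x)$. This makes the equation informative about $b$. For $l=q=0$, (4) is of the type used in [8, 9].

**Theorem 1.** *Assume (1) and Conditions 1–3, and consider a route with at most $d$ affected transitions. Then the effects $\beta_{jk}(\cdot)$ on all transitions out of all states of the route are identified. That is, any other model satisfying (1) and Conditions 1–2, with the same distribution of the observed data, has the same effects on these transitions for almost every $t$.*

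**Remark 1.** The set of affected transitions need not be known. The theorem also covers a nonseparable first stage with an identified control variable $V$, as in Imbens and Newey [19]. If $X_e$ is a function of $(X_I,X_o,V)$ and $(V,X_u)$ is independent of $X_I$ given $X_o$, we include $V$ in $X_o$. Then $X_e=\mu$, so Condition 2 holds. This is a nonparametric form of residual inclusion.

The next result shows that $d+2$ values are needed.

**Theorem 2.** *Let $\beta$ be any vector of constant effects, let $j\to k$ be a transition, and put $d=d(j)$. Take any distribution of $(X_e,X_I,X_o,X_u)$ under which $X_e\in\{x_0,\dots,x_d\}$ almost surely, for some $[0,1]$-valued functions $x_a$ of $(X_o,X_u)$. Adjoin $d$ independent coin flips to $X_u$. For every sufficiently small $\delta>0$ there are two models satisfying (1) and Condition 1 with the same distribution of the observed data. The first has effects $\beta$, and the second has the same effects except that $\beta_{jk}$ is replaced by $\beta_{jk}+\delta$.*

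The construction leaves the first stage unchanged, so it preserves Condition 2. Under (2), if $\mu$ takes at most $d+1$ values given $X_o$, then $X_e$ takes at most $d+1$ values given $(X_o,X_u)$. Theorems 1 and 2 therefore give an exact threshold.

**Corollary 1.** *Fix constant effects and a first stage of the form (2). The effects on transitions out of $j$ are identified for every confounding mechanism allowed by (1) and Condition 1 if and only if $\mu$ takes at least $d(j)+2$ values.*

**Remark 2.** For a binary treatment, Theorem 2 applies to every state of positive depth. This is so for every instrument, and also in a randomized trial with full compliance.

## 3 Two-stage estimation

In this section the effects are constant in time, as in [7]. Fix a route, and let $\beta\in\mathbb R^p$ collect the effects on all transitions out of its states.

### 3.1 Asymptotic normality

Suppose we know which transitions of the route are affected. Let $d_l$ be their number among the first $l$ transitions, and put $d=d_\ell$.

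In the first stage we fit models for $\mu$ and for the distribution of $X_I$ given $X_o$, with joint parameter $\alpha$. These determine the weights $\omega_q(X_I,X_o;\alpha)$.

**Condition 4.** The first-stage models are correct. Near the true $\alpha$, the weights and their first two derivatives in $\alpha$ are uniformly bounded. Also $\sqrt n(\hat\alpha-\alpha)=n^{-1/2}\sum_iT_i+o_p(1)$, where $T_i$ is a mean zero, square integrable function of the $i$th observation. There are estimates $\hat T_i$ with $n^{-1}\sum_i|\hat T_i-T_i|^2=o_p(1)$.

Let $m_i(t;b,\alpha)\in\mathbb R^p$ stack the functions $m_{lkd_l}$ for subject $i$. Put $\hat\Psi(t;b)=n^{-1}\sum_im_i(t;b,\hat\alpha)$. The second stage computes

$$
\hat\beta=\operatorname*{arg\,min}_{b\in[-2K,2K]^p}\int_0^1|\hat\Psi(t;b)|^2\,dt. \tag{5}
$$

This requires no smoothing and no model for the functions $u_{jk}$.

**Theorem 3.** *Assume (1) with constant effects, known $d_0,\dots,d_\ell$, and Conditions 1–4. Then $\hat\beta$ is consistent, and $\sqrt n(\hat\beta-\beta)$ converges to a mean zero normal distribution. A consistent estimate of its covariance matrix is $\hat\Omega^{-1}\hat\Sigma\hat\Omega^{-1}$, where*

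$$
\hat\Omega=\int_0^1\hat\Psi_b(t)^\top\hat\Psi_b(t)\,dt,\qquad
\hat\Sigma=\frac1n\sum_{i=1}^n\Big[\int_0^1\hat\Psi_b(t)^\top\big\{m_i(t;\hat\beta,\hat\alpha)+\hat\Psi_\alpha(t)\hat T_i\big\}dt\Big]^{\otimes2},
$$

*and $\hat\Psi_b$, $\hat\Psi_\alpha$ are the derivatives of $n^{-1}\sum_im_i$ in $b$ and $\alpha$ at $(\hat\beta,\hat\alpha)$.*

### 3.2 Optimal rates

The slope of (4) in $b$ is proportional to the product of the nonzero earlier effects. A small earlier effect therefore causes little selection bias, but is expensive to correct for. We now determine the best possible compromise.

Suppose there is exactly one route to $j$. Let it have $d$ transitions, any of which may be affected. Let $\epsilon_1\ge\dots\ge\epsilon_d$ be the absolute values of their effects, put $\epsilon_{d+1}=0$, and define

$$
r_n(\beta)=\min_{0\le q\le d}\Big\{\epsilon_{q+1}+\frac1{\sqrt n\,\epsilon_1\cdots\epsilon_q}\Big\}. \tag{6}
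$$

An empty product is 1, and $1/0=\infty$. The $q$th term corresponds to correcting for the $q$ largest effects and ignoring the others.

Fix $K\ge4$ and a known distribution of $(X_e,X_I,X_o)$. Assume that it satisfies Condition 3 and arises from a first stage satisfying Condition 2. Let $\mathcal M$ be the set of all models (1) with constant effects that have this distribution and satisfy Conditions 1–2.

**Theorem 4.** *In this setting there are constants $c,C>0$, depending only on the graph, $K$ and $\kappa_0,\dots,\kappa_d$, such that the following hold for every transition $j\to k$ and every $n$.*

*(a) There is a single estimator $\tilde\beta$ with $\mathbb E|\tilde\beta_{jk}-\beta_{jk}|\le Cr_n(\beta)$ under every model in $\mathcal M$.*

*(b) Let $\beta$ have entries in $[-1/2,1/2]$. There are two models in $\mathcal M$ whose effects equal $\beta$, except possibly for the entry $(j,k)$, such that every estimator of that entry has mean absolute error at least $cr_n(\beta)$ under one of them.*

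*In particular, the minimax risk over $\mathcal M$ is of exact order $n^{-1/(2d+2)}$.*

**Remark 3.** The lower bound applies even to a randomized continuous exposure. Values of $\mu$ beyond $d+2$ therefore do not improve the rate. It also follows that the root-$n$ rate in Theorem 3 cannot hold uniformly as the earlier effects approach zero. The estimator in (a) is a theoretical minimum distance construction, analysed through a modulus of continuity as in [20]. We do not propose it for computation.

## 4 Illness–death model

When the exposure affects progression, state 1 has depth one. Under (2), three values of $\mu$ then identify the effect on mortality after progression, and two in general do not. Three values are available from a single genetic variant whose three genotypes have distinct mean exposures.

The mechanism is easiest to see with randomized doses $0$, $1/2$ and $1$. Let $p_x$ be the observed density of progressing at $s$ and being alive at $t$ under dose $x$. By (3), $e^{xB}p_x$ is linear in $x$, so

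$$
p_0-2e^{B/2}p_{1/2}+e^{B}p_1=0 .
$$

The confounders do not appear in this equation. For this model the rate (6) is $\min\{|\beta_{01}|+n^{-1/2},\,(\sqrt n|\beta_{01}|)^{-1}\}$, with worst case $n^{-1/4}$.

We can also separate the direct effect of the exposure from its effect through progression. For $\boldsymbol x=(x_{01},x_{02},x_{12})\in[0,1]^3$, let $S(t;\boldsymbol x)$ be the probability of being alive at $t$ when each hazard is set to $\beta_{jk}(t)x_{jk}+U_{jk}(t)$. Varying $x_{01}$ alone gives an indirect effect. Varying $x_{02}$ and $x_{12}$ gives a direct effect.

**Corollary 2.** *Assume the uncensored illness–death model with (1), (2) and Condition 1. Suppose that $\mu$ takes at least three values and $\operatorname{Var}(\mu\mid X_o)$ is bounded away from zero. Then $S(t;\boldsymbol x)$ is identified, and*

$$
S(t;\boldsymbol x)=\mathbb E\Big[W\,\mathbb 1\{J(t)\ne2\}\exp\Big\{\sum_{j\to k}(X_e-x_{jk})\int_0^t\mathbb 1\{J(v)=j\}\beta_{jk}(v)\,dv\Big\}\Big], \tag{7}
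$$

*where $W=1+\{x_{01}-\Delta-\mathbb E(\mu\mid X_o)\}\,\omega_0/\operatorname{Var}(\mu\mid X_o)$.*

Exposure, progression and death may all share unmeasured causes here, and there is no instrument for progression. The first-stage residual of 2SRI enters through the weight $W$.

## 5 Discussion

Within model (1) with an additive first stage, each affected transition that must precede the event of interest costs one more value of the predicted exposure. For constant effects along a single route, (6) gives the accompanying loss of precision.

The method relies on the exposure acting linearly on the earlier hazards as well as on the hazard of interest, without modification by $X_u$. These are substantive assumptions. In the prostate cancer setting of [7], the method could be considered for a graded exposure such as radiation dose. By Theorem 2, if surgery affects metastasis, the binary comparison of surgery with conservative management does not in general identify the effect after metastasis under (1).

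The lower bounds let $U_{jk}$ depend on earlier event times. We do not claim them for narrower models, such as those with Markov or time-constant frailties. Theorems 1 and 3 do apply to such models. Our results concern transition hazards rather than the subdistribution hazards of [6, 7]. We have not studied the finite sample performance of (5), or the choice of weights that minimizes its variance.

## 6 Appendix

### 6.1 Preparations

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the graph, $K$ and $\kappa_0,\dots,\kappa_d$.

**Lemma 1.** *Assume Conditions 1–2 and let $q\le d$. Then $|\omega_q|\le1$ and*

$$
\mathbb E(\omega_qX_e^i\mid X_o,X_u)=0\quad(0\le i\le q),\qquad g_q:=\mathbb E(\omega_qX_e^{q+1}\mid X_o,X_u)\ge0 .
$$

*If $\phi$ is a smooth function on $[0,1]$ determined by $(X_o,X_u)$, then*

$$
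|\mathbb E\{\omega_q\phi(X_e)\mid X_o,X_u\}|\le\sup|\phi^{(q+1)}|.
$$

*Proof.* If $\mu$ has at most $q+1$ support points given $X_o$, then $\omega_q=0$. Otherwise $\omega_q$ is a monic orthogonal polynomial for a measure on $[0,1]$. Its zeros lie in $[0,1]$, so $|\omega_q|\le1$.

The distribution of $\mu$ given $(X_o,X_u)$ equals its distribution given $X_o$. Condition 2 and orthogonality give the zero moments. They also show that $g_q$ is $\mathbb E(\omega_q^2\mid X_o)$ times a nonnegative coefficient. For the last claim, subtract from $\phi$ its Taylor polynomial of degree $q$. ∎

Fix a route of length $\ell$ to $j$, a transition $j\to k$, and times $(\boldsymbol s,t)$ as in (3). Put $y=B(t;b)-B(t;\beta)$ and $\delta=b_{jk}(t)-\beta_{jk}(t)$. Both are nonrandom once the history is fixed. Define

$$
\psi_{kq}(\boldsymbol s,t;b)=\mathbb E\big[\omega_q\,e^{X_ey}P(X_e)\{U_{jk}(t)-\delta X_e\}e^{-\Gamma}\big]. \tag{8}
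$$

By (3), $\psi_{kq}\,d\boldsymbol s\,dt$ is the expectation of the increment of $m_{\ell kq}$ at $t$, restricted to subjects with transition times in $d\boldsymbol s$. Hence, for each $b$, the observed distribution determines $\psi_{kq}$ almost everywhere. Moreover,

$$
\Psi_{\ell kq}(t;b)=\int_{0<s_1<\dots<s_\ell<v<t}\psi_{kq}(\boldsymbol s,v;b)\,d\boldsymbol s\,dv. \tag{9}
$$

Let $\epsilon_1\ge\dots\ge\epsilon_\ell$ be the ordered values of $|\beta_i|$. Set $\epsilon_0=K$, $\epsilon_i=0$ for $i>\ell$, and $\Pi_q=\epsilon_1\cdots\epsilon_q$, with $\Pi_0=1$. Let $D$ be the supremum of $|b-\beta|$ over time and over transitions out of the states of the route. Note that $|y|\le CtD$.

**Lemma 2.** *Assume Conditions 1–3, $q\le\min(d,\ell)$ and $D\le A\epsilon_q$. Then*

$$
\big|\psi_{kq}(\boldsymbol s,t;b)+\sigma h\,\Pi_q\,\delta\big|\le C_A\big(|y|\,\Pi_q+\Pi_{q+1}\big). \tag{10}
$$

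*Here $h=h(\boldsymbol s,t)\ge c$, the sign $\sigma=\pm1$ depends only on $q$ and $\beta_1,\dots,\beta_\ell$, and $C_A$ may also depend on $A$. In particular, $|\psi_{kq}(\boldsymbol s,t;\beta)|\le C\Pi_{q+1}$.*

*Proof.* Write $U=U_{jk}(t)$ and $P(x)=\sum_iP_ix^i$. Condition 1 gives $|P_i|+\sup_{[0,1]}|P^{(i)}|\le C\Pi_i$ and $\Pi_{i+1}\le K\Pi_i$. We decompose

$$
e^{xy}P(x)(U-\delta x)=UP(x)-\delta xP(x)+(e^{xy}-1)P(x)(U-\delta x).
$$

By Lemma 1, the first term contributes $O(\Pi_{q+1})$ to (8).

The second term contributes $-\delta\,\mathbb E(g_qP_qe^{-\Gamma})+O(|\delta|\Pi_{q+1})$, and $|\delta|\le AK$. Let $I$ index the $q$ largest $|\beta_i|$, and let $\sigma$ be the sign of $\prod_{i\in I}\beta_i$, taken as $+1$ if the product is zero. Then

$$
P_q=\sigma\Pi_q\prod_{i\notin I}U_i+O(\Pi_{q-1}\epsilon_{q+1}),
$$

with no error term when $q=0$. Since $|\delta|\le A\epsilon_q$, this error multiplied by $\delta$ is $O(A\Pi_{q+1})$. We obtain the main term in (10) with

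$$
h=\mathbb E\Big(g_qe^{-\Gamma}\prod_{i\notin I}U_i\Big)\ge c\kappa_q .
$$

For the third term we bound the derivative of order $q+1$ by Leibniz's rule. Let $a$, $i$ and $f\le1$ derivatives fall on the three factors, where $a+i+f=q+1$. If $a=0$, then $i\ge q$ and the product is at most $C_A|y|\Pi_q$. If $a\ge1$, the product is at most

$$
C_A|y|^aD^f\Pi_i\le C_A|y|D^{q-i}\Pi_i\le C_A|y|\Pi_q,
$$

because $D\le A\epsilon_q$. Lemma 1 now gives (10). The last assertion is the case $D=0$. ∎

### 6.2 Additive hazards model for multi-state data

*Proof of Theorem 1.* Let a second model with effects $\tilde\beta$ give the same observed distribution. The two models share $\mu$, $\omega_q$ and $\kappa_q$, and we may use a common $K$.

We argue by induction along the route. Suppose the effects out of $j_0,\dots,j_{\ell-1}$ agree almost everywhere, which is vacuous for $\ell=0$. Put $j=j_\ell$ and $\delta_k(t)=\tilde\beta_{jk}(t)-\beta_{jk}(t)$.

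Fix $\boldsymbol s$ outside a null set, and let $q\le d$ be the number of nonzero $\beta_i$. This number is the same in both models, and $\Pi_q>0=\Pi_{q+1}$. Lemma 2 applied to the second model gives $\psi_{kq}(\boldsymbol s,t;\tilde\beta)=0$. Since $\psi_{kq}$ is determined by the observed distribution, the same holds in the first model for almost every $t>s_\ell$.

Now apply Lemma 2 to the first model, with $b=\tilde\beta$ and $A=2K/\epsilon_q$. By the induction hypothesis $y=\int_{s_\ell}^t\sum_k\delta_k(v)\,dv$. Therefore

$$
\sum_k|\delta_k(t)|\le C(\boldsymbol s)\int_{s_\ell}^t\sum_k|\delta_k(v)|\,dv\qquad\text{for almost every }t>s_\ell .
$$

By Gronwall's inequality, all $\delta_k$ vanish almost everywhere on $[s_\ell,1]$. We can take $s_\ell$ arbitrarily small, with $s_0=0$ when $\ell=0$. This completes the induction. ∎

One construction gives both Theorem 2 and the lower bound in Theorem 4.

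**Lemma 3.** *Let the effects $\beta$ be constant, with largest absolute value $\bar\beta$, and let $j\to k$ be a transition. Let $\mathcal A$ be a set of affected transitions such that every route to $j$ contains at least $q$ of them. Let $\epsilon$ be the minimum of 1 and the absolute effects in $\mathcal A$, and let $\Pi$ be the product of the $q$ largest of these effects. Let $x_0,\dots,x_q$ be $[0,1]$-valued functions of $(X_o,X_u)$.*

*For $0<\delta\le c\epsilon$ there are two models (1), with $q$ independent coin flips adjoined to $X_u$, having the following properties. The first has effects $\beta$, and the second has $\beta_{jk}$ increased by $\delta$. All hazards lie in $[1/2,3+2\bar\beta]$ for exposures in $[0,1]$. The likelihood ratio $L$ of the event history, given the original $(X_e,X_I,X_o,X_u)$, satisfies*

$$
|L-1|\le C\delta\,\Pi\prod_{a=0}^q|X_e-x_a|. \tag{11}
$$

*The constants depend only on the graph and an upper bound for $\bar\beta$.*

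*Proof.* **The first model.** Let $\xi_1,\dots,\xi_q$ be fair $\{0,1\}$ variables, independent of each other and of the covariates, and put $\gamma=1+\bar\beta$. While the subject has made exactly $i-1<q$ transitions from $\mathcal A$, give every transition in $\mathcal A$ the term $U=\gamma+\xi_i$. In all other cases take $U=\gamma$. From entry into $j$ onwards, no hazard depends on $\xi$.

Condition on the original covariates, with $X_e=x$, and on the history up to entry into $j$. Let $\theta_i$ be the effect of the $i$th transition made from $\mathcal A$. By (3), the $\xi_i$ are conditionally independent, and the conditional mean of $f(\xi_i)$ is

$$
\frac{f(0)(\gamma+\theta_ix)+f(1)\,w_i(\gamma+1+\theta_ix)}{p_i(x)},\qquad p_i(x)=(\gamma+\theta_ix)+w_i(\gamma+1+\theta_ix).
$$

Here $w_i\in[c,1]$ comes from the factor $e^{-\Gamma}$ and depends only on the history.

The choice $(f(0),f(1))=(-1,1/w_i)$ makes the numerator equal to $1$. The choice $(f(0),f(1))=(\gamma+1,-\gamma/w_i)/\theta_i$ makes it equal to $x$. For $a=0,\dots,q$, use the second choice for the $a$ largest $|\theta_i|$ and the first choice for the others, and multiply over $i$. This gives variables $\zeta_a$, depending only on $\xi$ and the history, with

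$$
\mathbb E(\zeta_a\mid\text{history, covariates})=\frac{x^a}{\bar P(x)},\qquad|\zeta_a|\le\frac C{\pi_a}. \tag{12}
$$

Here $\bar P=\prod_ip_i\ge1$, and $\pi_a$ is the product of the $a$ largest $|\theta_i|$.

**Interpolation.** For $v\in[0,1]$ put $F_v(x)=(e^{\delta vx}-1)\bar P(x)$. Let $Q_v(x)=\sum_{a=0}^qQ_{v,a}x^a$ interpolate $F_v$ at $x_0,\dots,x_q$, in the Hermite sense if nodes coincide. We have $|\bar P^{(a)}|\le C\pi_a$ for $a\le q$, $\bar P^{(q+1)}=0$, and $\delta\le\min_i|\theta_i|$. Leibniz's rule gives

$$
|\partial_x^aF_v|+|\partial_v\partial_x^aF_v|\le C\delta\,\pi_{a-1}\qquad(0\le a\le q+1), \tag{13}
$$

where $\pi_{-1}=\pi_0=1$. A divided difference of order $a$ is bounded by the supremum of the $a$th derivative. Newton's form of the interpolant therefore gives $|Q_{v,a}|+|\partial_vQ_{v,a}|\le C\delta\pi_{a-1}$.

Define $G(v)=1+\sum_aQ_{v,a}\zeta_a$. Then $G(0)=1$, and by (12), $|G-1|+|G'|\le C\delta/\epsilon$.

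**The second model.** We change only the transition $j\to k$. Its effect becomes $\beta_{jk}+\delta$, and $U_{jk}=\gamma-G'(v)/G(v)$, where $v$ is the time since entry into $j$. The function $G$ involves neither $X_e$ nor $X_I$, so this is a model of the form (1). For small enough $c$, the hazard changes by at most $1/2$.

Let $\lambda_{jk'}=\gamma+\beta_{jk'}x$ be the hazards out of $j$ in the first model, and put $S(v)=\exp(-v\sum_{k'}\lambda_{jk'})$. In the second model, given $\xi$, the probability of staying in $j$ for a time $v$ is $S(v)e^{-\delta vx}G(v)$. Averaging over $\xi$ by (12) gives $S(v)R(v)$, where

$$
R(v)=e^{-\delta vx}\Big\{1+\frac{Q_v(x)}{\bar P(x)}\Big\}=1+e^{-\delta vx}\,\frac{Q_v(x)-F_v(x)}{\bar P(x)} .
$$

Likewise, the density of exit to $k'\ne k$ is $S\lambda_{jk'}R$, and the density of exit to $k$ is $S(\lambda_{jk}R-R')$.

The models coincide before entry into $j$. After exit from $j$ they have the same hazards, which are free of $\xi$, and $j$ is not revisited. So $L$ equals $1$, $R$ or $R-R'/\lambda_{jk}$, evaluated at the observed time spent in $j$.

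Finally, $\partial_vQ_v$ interpolates $\partial_vF_v$. The interpolation remainder formula and (13) with $a=q+1$ give

$$
|R-1|+|R'|\le C\delta\pi_q\prod_{a=0}^q|x-x_a|.
$$

Since $\pi_q\le\Pi$ and $\lambda_{jk}\ge1$, (11) follows. ∎

*Proof of Theorem 2.* Apply Lemma 3 with $q=d(j)$ and with $\mathcal A$ the set of all affected transitions. The right side of (11) is zero almost surely. ∎

### 6.3 Two-stage estimation

Write $\|\cdot\|$ for the $L^2[0,1]$ norm of a vector-valued function of $t$, and $\mathcal B=[-2K,2K]^p$.

**Lemma 4.** *With the true weights, the sample mean $\hat\Psi_{lkq}$ of (4) satisfies $\mathbb E\sup_{b\in\mathcal B}\|\hat\Psi_{lkq}(\cdot;b)-\Psi_{lkq}(\cdot;b)\|\le Cn^{-1/2}$. The same holds for its first derivatives in $b$.*

*Proof.* Apply the fundamental theorem of calculus in each coordinate. The supremum over $\mathcal B$ of the norm of a smooth function is then at most a constant times the sum of the integrals over $\mathcal B$ of the norms of its mixed derivatives, of order at most one in each coordinate. Here each such derivative is a centered mean of independent bounded elements of a Hilbert space. Its expected norm is thus $O(n^{-1/2})$. ∎

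*Proof of Theorem 3.* In this proof constants may depend on the true model. Let $\Psi$ stack the functions $\Psi_{lkd_l}$. For the first $l$ transitions and $q=d_l$, we have $\Pi_q>0=\Pi_{q+1}$. Hence $\Psi(\cdot;\beta)=0$ by Lemma 2.

Take $b\in\mathcal B$, and choose $(l,k)$ so that $D=|b_{j_lk}-\beta_{j_lk}|$ is largest. Apply Lemma 2 with $A=3K/\epsilon_q$. The sign $\sigma$ is constant in $(\boldsymbol s,t)$ because the effects are constant. From (9) and $|y|\le CtD$ we get

$$
|\Psi_{lkd_l}(t;b)|\ge(c-Ct)\,D\,t^{l+1}.
$$

Integrating the square over a short initial interval yields

$$
\|\Psi(\cdot;b)\|\ge c|b-\beta|\qquad\text{for all }b\in\mathcal B. \tag{14}
$$

By Lemma 4 and Condition 4, $\sup_b\|\hat\Psi-\Psi\|=O_p(n^{-1/2})$. With (5) and (14), this gives $\hat\beta-\beta=O_p(n^{-1/2})$.

Let $\Psi_b$ and $\Psi_\alpha$ be the derivatives of $\mathbb E(m_i)$ at the true parameters. By (14), $\Omega=\int_0^1\Psi_b^\top\Psi_b\,dt$ is positive definite. With probability tending to one, $\hat\beta$ is interior to $\mathcal B$, so $\int_0^1\hat\Psi_b(t)^\top\hat\Psi(t;\hat\beta)\,dt=0$. The second derivatives of $m_i$ in $(b,\alpha)$ are bounded. A Taylor expansion therefore gives

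$$
\sqrt n(\hat\beta-\beta)=-\Omega^{-1}\frac1{\sqrt n}\sum_{i=1}^n\int_0^1\Psi_b(t)^\top\{m_i(t;\beta,\alpha)+\Psi_\alpha(t)T_i\}\,dt+o_p(1).
$$

The summands are independent and identically distributed, with mean zero and finite variance, so the central limit theorem applies. Their estimated versions converge to them in empirical mean square, and $\hat\Omega\to\Omega$ in probability. This proves that the covariance estimate is consistent. ∎

For Theorem 4, put $\rho_q=\epsilon_{q+1}+\eta/\Pi_q$ and $r(\eta)=\min_{0\le q\le d}\rho_q$ for $\eta>0$. Thus $r_n(\beta)=r(n^{-1/2})$. Write $\Psi^M$ for the collection of all $\Psi_{lkq}$, $q\le l\le d$, computed under a model $M$.

**Lemma 5.** *Let $M,\tilde M\in\mathcal M$ have effects $\beta,\tilde\beta$, and suppose $\|\Psi^M(\cdot;\tilde\beta)-\Psi^{\tilde M}(\cdot;\tilde\beta)\|\le\eta$. Let $D$ be the largest absolute difference between their effects on transitions out of the states of the route. Then $D\le Cr(\eta)$, where $r$ is computed from $\beta$.*

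*Proof.* We use induction on the length $d$ of the route, and write $r=r(\eta)$.

Suppose $d\ge1$, and let primes denote quantities for the route without its last transition. If the deleted effect is not among the $q$ largest, then $\rho'_q\le\rho_q$. If it is, then $\rho'_{q-1}\le K\rho_q$. Hence $r'\le Kr$. By the induction hypothesis, all effects out of $j_0,\dots,j_{d-1}$ differ between the two models by at most $Cr$. In particular, the ordered route effects under $\tilde M$ satisfy

$$
\tilde\epsilon_i\le\epsilon_i+Cr. \tag{15}
$$

We may therefore assume that $D$ is attained at a transition $j\to k$ out of the last state. For $d=0$ this is automatic.

We now prove $D\le C\rho_q$ for $q=0,\dots,d$ in turn. There is nothing to prove if $\Pi_q=0$. Otherwise, for $q\ge1$ we have $\rho_{q-1}\le\epsilon_q+K\rho_q$, so the preceding step gives

$$
D\le C(\epsilon_q+\rho_q). \tag{16}
$$

This also holds for $q=0$, since $D\le2K=2\epsilon_0$. If $\rho_q\ge\epsilon_q$, then (16) is the desired bound.

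Suppose instead that $\rho_q<\epsilon_q$. Then $r\le\rho_q<\epsilon_q$, and (15) gives $\tilde\Pi_{q+1}\le C\Pi_q\rho_q$. Apply the last assertion of Lemma 2 to $\tilde M$, and use $\eta\le\Pi_q\rho_q$. We obtain

$$
\|\Psi^M_{dkq}(\cdot;\tilde\beta)\|\le\eta+C\tilde\Pi_{q+1}\le C\Pi_q\rho_q .
$$

On the other hand, (16) gives $D\le A\epsilon_q$ for a constant $A$, so (10) applies to $M$ with $b=\tilde\beta$. Since $|y|\le CtD$, there is a constant $t_0>0$ such that, for $t\le t_0$, the term $C_A|y|\Pi_q$ is at most half of the main term. By (9),

$$
\|\Psi^M_{dkq}(\cdot;\tilde\beta)\|\ge c\,\Pi_qD-C\,\Pi_{q+1}.
$$

As $\Pi_{q+1}\le\Pi_q\rho_q$, the last two displays give $D\le C\rho_q$. ∎

*Proof of Theorem 4.* (a) Regard each $\Psi^M$ as a continuous function from $\mathcal B$ to $L^2$, with the supremum norm $\|\cdot\|_*$. This function space is separable, so there is a sequence of models whose functions are dense in $\{\Psi^M:M\in\mathcal M\}$. Let $\tilde M$ be the first of them for which $\|\hat\Psi-\Psi^{\tilde M}\|_*$ is within $n^{-1/2}$ of its infimum. Let $\tilde\beta$ be its effect vector.

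If $M$ is the true model, then

$$
\|\Psi^M-\Psi^{\tilde M}\|_*\le\eta:=2\|\hat\Psi-\Psi^M\|_*+n^{-1/2},
$$

and $\mathbb E\eta\le Cn^{-1/2}$ by Lemma 4. The function $r$ is increasing and concave, and $r(a\eta)\le ar(\eta)$ for $a\ge1$. Lemma 5 and Jensen's inequality give

$$
\mathbb E|\tilde\beta_{jk}-\beta_{jk}|\le Cr(\mathbb E\eta)\le Cr_n(\beta).
$$

(b) Write $r_n=r_n(\beta)$, and let $q$ be the number of $i\in\{1,\dots,d\}$ with $\epsilon_i\ge r_n/2$. Then $\epsilon_{q+1}<r_n/2$, so (6) implies $r_n\Pi_q\le2n^{-1/2}$.

Take a first stage that satisfies Condition 2 and gives the prescribed distribution of $(X_e,X_I,X_o)$. Set to zero any effects not specified by $\beta$. Apply Lemma 3 with $\mathcal A$ consisting of the $q$ route transitions with the largest absolute effects, with all nodes equal to 0, and with $\delta=c_1r_n$. This is allowed for small $c_1$, because $r_n\le2\epsilon_q$ when $q\ge1$, and $r_n\le3/2$ always. Both models belong to $\mathcal M$, since their hazards lie in $[1/2,4]$.

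By (11), the $\chi^2$ divergence between the two distributions of one observation is at most $C\delta^2\Pi_q^2\le Cc_1^2/n$. For $n$ observations it is at most $e^{Cc_1^2}-1$. For small $c_1$, the total variation distance between the two samples is thus at most $1/2$. The two values of $\beta_{jk}$ differ by $\delta$, so the two mean absolute errors of any estimator sum to at least $\delta/2$. This proves (b).

For the last assertion put $\tau=n^{-1/(2d+2)}$. Taking $q$ in (6) to be the number of $\epsilon_1,\dots,\epsilon_d$ exceeding $\tau$ gives $r_n\le\tau+n^{-1/2}\tau^{-q}\le2\tau$. If $\epsilon_1=\dots=\epsilon_d=\tau/2$, then every term in (6) is at least $\tau/2$. ∎

### 6.4 Illness–death model

*Proof of Corollary 2.* Theorem 1 identifies the three effects, and $W$ is a bounded function of the observed variables. By (2),

$$
\mathbb E(W\mid X_o,X_u)=1,\qquad\mathbb E(WX_e\mid X_o,X_u)=x_{01}.
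$$

Fix a history that ends in state 0 or 1 at time $t$. The exponential factor in (7) replaces $X_e$ by the appropriate $x_{jk}$ in the exponent of (3). The remaining dependence on the exposure is through $P$. This equals $1$ for a history that stays in state 0, and $\beta_{01}(s)X_e+U_{01}(s)$ for progression at $s$.

In both cases $\mathbb E\{WP(X_e)\mid X_o,X_u\}=P(x_{01})$. The weighted density is therefore the density of the same history under the hazards $\beta_{jk}x_{jk}+U_{jk}$. Integrating over such histories and over $(X_o,X_u)$ gives (7). ∎
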